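# KERDEQ REVISITED: A SHORT PROOF OF THE GENERALIZATION BOUND VIA A SINGLE MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

KerDEQ is a deep equilibrium model obtained by putting a Gaussian kernel into the optimization problem behind OptEq. Its authors give PAC-Bayesian margin bounds for both models, assuming bounded inputs and weights of spectral norm below one. We give an elementary proof of these bounds for the ReLU activation, with the confidence term under the square root, where it must be. We attach to each network one matrix on which its output depends with an absolute Lipschitz constant. We then describe this matrix by a short list of rank-one matrices and apply Hoeffding's inequality. This covers KerDEQ for every input radius and OptEq for radius at least one. A recentering step covers the remaining OptEq case. The proof also strengthens the KerDEQ bound: it holds for every fixed kernel width, and the logarithms of the dimension and sample size disappear, along with the contraction denominators.

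## 1 INTRODUCTION

A deep equilibrium model computes its features by solving a fixed point equation. In the optimization induced model OptEq (Xie et al., 2021) and its Gaussian kernel variant KerDEQ (Anonymous; see also Li et al., 2023), the features $z$ and the class scores $f(x)$ are given by

$$z=\sigma(F(z)),\qquad f(x)=W_cz+b_c. \tag{1}$$

Here $\sigma$ is the ReLU and, with $u=Ux+b$ and a fixed $\gamma>0$,

$$F_{\rm opt}(z)=W^\top Wz+u,\qquad F_{\rm ker}(z)=e^{-\gamma\|u-Wz\|^2}\,W^\top(u-Wz). \tag{2}$$

The main guarantee of the KerDEQ paper is its Theorem 2, which bounds the test error of each model by its training margin loss plus a norm-based term. That theorem is our subject. Appendix B comments on the paper's other two theorems.

The known route is the PAC-Bayesian scheme of Neyshabur et al. (2018) and Pabbaraju et al. (2021). Besides a perturbation estimate, it needs the PAC-Bayes theorem, a derandomization lemma, a tail bound for Gaussian matrices and a KL computation. It also needs a grid of priors, because the tolerable noise level depends on the learned weights.

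We keep only a perturbation estimate. Multiplying the weights by the network's own sensitivity makes one accuracy suitable for all networks, and a counting argument then finishes the proof. The contributions are as follows:

- We prove the KerDEQ bound from two elementary lemmas, using no probability beyond Hoeffding's inequality and a union bound. The same lines prove the OptEq bound for input radius $B\ge1$.
- We show that the KerDEQ bound needs no special choice of $\gamma$, and that its norm factor can be reduced to $1+\mu B$, where $\mu<1$ bounds the weight norms.
- We prove the OptEq bound for $B<1$ as well. There the bias can dominate the input, so one more reduction is needed.

## 2 RELATED WORKS

### 2.1 Implicit Models

Winston & Kolter (2020) analyze equilibria through monotone operators. Pabbaraju et al. (2021) use monotonicity to control weight perturbations and derive a PAC-Bayesian bound. Our inequality (6) is the standard estimate from this line of work. The KerDEQ paper adopts their setting. Our copy of that paper has no appendix, so our comparison of proofs refers to this scheme. Fung & Berkels (2024) treat general contractive models through Rademacher complexity and Dudley's integral. Their bound depends on the number of parameters and does not give the norm-based statement considered here.

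### 2.2 Compression and Covering Methods in Deep Learning

The closest argument is that of Arora et al. (2018). For feedforward networks, they recover the bound of Neyshabur et al. (2018) up to logarithms by truncating singular values and rounding. Wei & Ma (2020) use a related spectral norm cover with a logarithmic factor. Hinrichs et al. (2017) determine the sharp covering rate, so that rate is not new.

We obtain it from the greedy step of Frieze & Kannan (1999), which is also the perceptron's potential argument, and we use the Occam union bound of Blumer et al. (1987). Inequality (9) is a variant of the usual estimate for radial maps (Dunkl & Williams, 1964). What we add is the rescaled matrix of Lemma 2, a kernel estimate uniform in $\gamma$, and the reduction for small inputs.

## 3 MARGIN BOUNDS FOR KERDEQ AND OPTEQ

### 3.1 Formulation and Main Result

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Fix one of the two models and its layer sizes. Let $h\ge2$ bound all dimensions, including the input dimension and the number of classes. The training set consists of $M\ge2$ independent samples from a distribution with $\|x\|\le B$. The margin loss is

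$$L_\eta(f)=\mathbb P\Big[f(x)_y\le\eta+\max_{i\ne y}f(x)_i\Big],$$

and $\hat L_\eta$ is its empirical version. As in the KerDEQ paper, put

$$\mu=\max\{\|U\|,\|W\|,\|W_c\|,\|b\|\},\qquad A=W^\top W,\qquad m=\|A\|\le\mu^2,$$

$$\mathcal B_W=\|A\|_F^2+\|U\|_F^2+\|b\|^2+\|W_c\|_F^2+\|b_c\|^2 .$$

Throughout, a *network* is a choice of weights with $\mu<1$. Its equilibrium exists and is unique (Appendix A.2).

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $B,\gamma,\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all networks (1) of the chosen model with $\mu<1$ satisfy*

$$L_0(f)\le\hat L_\eta(f)+C\sqrt{\frac{h\,\ell\,\Lambda^2\,\mathcal B_W}{\eta^2M}+\frac{\ln(2/\delta)}{M}},\tag{3}$$

*where*

$$\Lambda_{\rm ker}=1+\mu B,\qquad \Lambda_{\rm opt}=1+\frac{\mu B}{(1-m)^2}.$$

*Here $\ell=1$, except for OptEq with $B<1$, where $\ell=\ln h$.*

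**Remark 1 (the original theorem follows).** Theorem 2 of the KerDEQ paper is (3) with $\ln h$ in place of $\ell$, with $\ln(M\sqrt M/\delta)$ in place of $\ln(2/\delta)$, and with $\Lambda$ replaced by

$$\Gamma_{\rm ker}=\frac{\beta\mu^4B+(2\mu\beta+1)(1-\beta m)\mu B+(1-\beta m)^2}{(1-\beta m)^2},$$

$$\Gamma_{\rm opt}=\frac{\mu^3B+(1-m)\mu B+(1-m)^2}{(1-m)^2}.$$

Here $\beta=\beta_{\max}\in[0,1]$ is the largest kernel value on the data, and we have dropped an unmatched "$)^2$" from the first formula. The last two terms of $\Gamma_{\rm ker}$ already give $\Gamma_{\rm ker}\ge\Lambda_{\rm ker}$. Since $\mu^2+1-m\ge1$, we also have $\Gamma_{\rm opt}\ge\Lambda_{\rm opt}$. Thus Theorem 1 implies both bounds.

**Remark 2 (the confidence term).** Our copy of the paper shows $\ln(M\sqrt M/\delta)/M$ outside the square root. We treat this as a misprint, because that version is false with an absolute constant. Take two equally likely labels, $\eta=1$, and a fixed network with constant output $(2,0)$. Then $\sqrt M(L_0-\hat L_\eta)$ converges in law to a nondegenerate Gaussian. It therefore exceeds any given constant with probability bounded away from zero, which contradicts that version for small $\delta$ and large $M$.

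### 3.2 Towards a Bound by Counting

The first lemma applies to any family of classifiers controlled by a matrix.

**Lemma 1.** *Let $(f_\theta)$ be a family of score functions with associated matrices $Y_\theta\in\mathbb R^{d\times d}$, fixed before sampling. Suppose that*

$$\|Y_\theta-Y_{\theta'}\|\le4\quad\Longrightarrow\quad\sup_{\|x\|\le B}\|f_\theta(x)-f_{\theta'}(x)\|_\infty\le\eta/4 .$$

*Then, with probability at least $1-\delta$, every $\theta$ satisfies*

$$L_0(f_\theta)\le\hat L_\eta(f_\theta)+\sqrt{\frac{6d\|Y_\theta\|_F^2+\ln(2/\delta)}{2M}} .$$

### 3.3 Towards a Single Matrix for Each Network

Let $V=[\,U\ \ b\,]$ and $D=B+1$. Using block diagonal matrices with rectangular blocks, define

$$X=\operatorname{diag}\big(A,\ \tfrac12V,\ \tfrac12W^\top V,\ \tfrac12W_c\big),\qquad t=\|X\|.$$

Since $\|V\|\le\sqrt2\mu$, we have $m\le t\le\max\{m,\mu/\sqrt2\}$. Consequently

$$t\le\mu,\qquad 1-t\ge\frac{1-m}4,\qquad \|X\|_F^2+\|b_c\|^2\le\mathcal B_W.\tag{4}$$

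Put $a=\frac12$ for KerDEQ and $a=1-t$ for OptEq, and set

$$\kappa=\frac{tD}{a^2},\qquad Z=\operatorname{diag}(\kappa X,\ b_c).\tag{5}$$

The number $\kappa$ bounds, up to a constant, the sensitivity of the output to $X$. In both models it is an increasing function of $t$.

**Lemma 2.** *Any two networks of the chosen model satisfy $\|f(x)-f'(x)\|\le73\,\|Z-Z'\|$ whenever $\|x\|\le B$.*

The constant does not depend on the weights. We can therefore apply Lemma 1 once, to all networks together, with $Y$ a multiple of $Z/\eta$. Appendix A contains the proofs.

## 4 CONCLUSIONS

For ReLU networks with $\mu<1$ and bounded inputs, KerDEQ's margin bound follows from one Lipschitz estimate and one count. So does OptEq's, after recentering when $B<1$. The resulting factors satisfy $\Lambda_{\rm ker}\le\Lambda_{\rm opt}$ with no condition on $\gamma$ or $\beta_{\max}$. This compares upper bounds at equal weight norms, and does not order the actual test errors.

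## REFERENCES

Anonymous. KerDEQ: Optimization induced deep equilibrium models via Gaussian kernel. Manuscript under double-blind review.

S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. In *ICML*, 2018. arXiv:1802.05296.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

C. Dunkl and K. Williams. A simple norm inequality. *American Mathematical Monthly*, 71, 1964.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

S. Wu Fung and B. Berkels. A generalization bound for a family of implicit networks. arXiv:2410.07427, 2024.

A. Hinrichs, J. Prochno, and J. Vybíral. Entropy numbers of embeddings of Schatten classes. *Journal of Functional Analysis*, 2017. arXiv:1612.08105.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

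M. Li, Y. Wang, and Z. Lin. GEQ: Gaussian kernel inspired equilibrium models. In *NeurIPS*, 2023.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In *ICLR*, 2018. arXiv:1707.09564.

C. Pabbaraju, E. Winston, and J. Z. Kolter. Estimating Lipschitz constants of monotone deep equilibrium models. In *ICLR*, 2021.

C. Wei and T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. In *ICLR*, 2020. arXiv:1910.04284.

E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. In *NeurIPS*, 2020.

X. Xie et al. Optimization induced deep equilibrium networks. arXiv:2105.13228, 2021.

## A PROOFS

### A.1 Proof of Lemma 1

Let $N$ be a maximal $\frac14$-separated subset of the unit sphere of $\mathbb R^d$. Comparing volumes gives $|N|\le9^d$. For any matrix $E$, replacing its top singular vectors by their nearest points in $N$ gives $p,q\in N$ with $p^\top Eq\ge\|E\|/2$.

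Start with $E=Y_\theta$. While $\|E\|>2$, record such a pair $(p,q)$ and replace $E$ by $E-pq^\top$. At each step,

$$\|E-pq^\top\|_F^2=\|E\|_F^2-2p^\top Eq+1\le\|E\|_F^2-1 .$$

The process therefore ends with a list of $n\le\|Y_\theta\|_F^2$ pairs, possibly empty. Fix one such list for each $\theta$. Two parameters with the same list have $\|Y_\theta-Y_{\theta'}\|\le4$, so their margins differ by at most $\eta/2$ everywhere.

Before sampling, choose one representative $g$ from the family for each list that occurs. Hoeffding's (1963) inequality says that $L_{\eta/2}(g)>\hat L_{\eta/2}(g)+\xi$ has probability at most $e^{-2M\xi^2}$. For lists of length $n$, choose $\xi_n$ so that this bound equals $\delta\,2^{-n-1}81^{-dn}$. There are at most $81^{dn}$ such lists, so the total failure probability is at most $\delta$. Outside the failure event, each $f_\theta$ and its representative satisfy

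$$L_0(f_\theta)\le L_{\eta/2}(g)\le\hat L_{\eta/2}(g)+\xi_n\le\hat L_\eta(f_\theta)+\xi_n .$$

Finally, $2M\xi_n^2\le6dn+\ln(2/\delta)$. ∎

### A.2 Proof of Lemma 2

**The equilibrium.** The map $r\mapsto e^{-\gamma\|r\|^2}r$ has Jacobian $J=e^{-s}(I-2\gamma rr^\top)$, where $s=\gamma\|r\|^2$. Its eigenvalues $e^{-s}$ and $(1-2s)e^{-s}$ lie in $[-2e^{-3/2},1]\subset[-\frac12,1]$. Hence the symmetric Jacobian $-W^\top JW$ of $F_{\rm ker}$ has spectrum in $[-m,m/2]$. The Jacobian of $F_{\rm opt}$ has spectrum in $[0,m]$. In both cases $\sigma\circ F$ is a contraction, so $z$ exists and is unique.

Take two networks with $t\ge t'$, and let $a$ belong to the first. Both $F$ and $F'$ then have Jacobian at most $(1-a)I$. The ReLU satisfies $\|\sigma(p)-\sigma(q)\|^2\le\langle\sigma(p)-\sigma(q),p-q\rangle$, so

$$\|z-z'\|^2\le\langle z-z',F(z)-F'(z')\rangle\le\langle z-z',F(z)-F'(z)\rangle+(1-a)\|z-z'\|^2 .$$

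In the same way $\|z\|^2\le\langle z,F(0)\rangle+(1-a)\|z\|^2$, and $\|F(0)\|\le\|u\|\le2tD$. Therefore

$$\|z-z'\|\le\frac{\|F(z)-F'(z)\|}{a},\qquad\|z\|\le\frac{2tD}{a}.\tag{6}$$

**The perturbation.** Put $\varepsilon=\|X-X'\|$ and $v=W^\top u$. By the definition of $X$, we have $\|A-A'\|\le\varepsilon$, while $\|u-u'\|$ and $\|v-v'\|$ are at most $2D\varepsilon$. We claim that

$$\|F(z)-F'(z)\|\le(12D+2\|z\|)\,\varepsilon.\tag{7}$$

For OptEq this is immediate. For KerDEQ, let $r=u-Wz$ and $r'=u'-W'z$, with the same $z$ in both, and call their norms $\rho,\rho'$. If $\rho\le\rho'$, then

$$\big(e^{-\gamma\rho^2}-e^{-\gamma\rho'^2}\big)\|W^\top r\|\le\int_\rho^{\rho'}2\gamma s^2e^{-\gamma s^2}\,ds\le\rho'-\rho .$$

The case $\rho'\le\rho$ is symmetric, so in either case

$$\|F(z)-F'(z)\|\le\|W^\top r-W'^\top r'\|+|\rho-\rho'|.\tag{8}$$

Since $W^\top r=v-Az$, the first term is at most $(2D+\|z\|)\varepsilon$. For the second, expand

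$$\rho^2-\rho'^2=\langle u-u',u+u'\rangle-2\langle v-v',z\rangle+\langle z,(A-A')z\rangle .$$

The fixed point equation gives $\|z\|\le\rho$, and hence $\|u+u'\|\le\rho+\rho'+2\|z\|\le3(\rho+\rho')$. Dividing by $\rho+\rho'$ yields $|\rho-\rho'|\le(6D+4D+\|z\|)\varepsilon$, which also holds when $\rho=\rho'=0$. This proves (7).

**The rescaling.** By (6) and (7), $\|z-z'\|\le16D\varepsilon/a^2$. Thus

$$\|W_cz-W_c'z'\|\le2\varepsilon\|z\|+2t\|z-z'\|\le36\,\kappa\varepsilon .$$

Since $t\ge t'$, we have $\kappa\ge\kappa'$ and $(\kappa-\kappa')t'\le\kappa t-\kappa't'\le\|\kappa X-\kappa'X'\|$. Therefore

$$\kappa\varepsilon\le\|\kappa X-\kappa'X'\|+(\kappa-\kappa')t'\le2\|Z-Z'\|.\tag{9}$$

Adding $\|b_c-b_c'\|\le\|Z-Z'\|$ completes the proof. ∎

### A.3 Proof of Theorem 1 for KerDEQ, and for OptEq with $B\ge1$

In these cases (4) and (5) give $\kappa\le32\Lambda$, so $\|Z\|_F^2\le32^2\Lambda^2\mathcal B_W$. Let $Y=16\cdot73\,Z/\eta$, padded with zeros to a square matrix of order $d=6h$. Lemma 2 verifies the hypothesis of Lemma 1, which gives (3). ∎

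### A.4 Proof of Theorem 1 for OptEq with $B<1$

The preceding argument gives $B+1$ in place of $B$ in $\Lambda_{\rm opt}$. To remove the contribution of the bias, we measure the features from their value at $x=0$. In this subsection put

$$a=1-m,\qquad R=\frac{\|U\|B}{a},\qquad\tau=\frac{\|W_c\|R}{a\eta},\qquad s=\frac{\mu B\sqrt{\mathcal B_W}}{a^2\eta}\ \ge\ \tau .$$

Let $w=z(x)-z(0)$, $p=Az(0)+b$, $c=f(0)$ and $\sigma_p(\xi)=\sigma(p+\xi)-\sigma(p)$. Then

$$w=\sigma_p(Aw+Ux),\qquad f(x)=W_cw+c.$$

From $\|w\|\le\|Aw+Ux\|\le m\|w\|+aR$, both $w$ and $Aw+Ux$ have norm at most $R$.

**Networks with $\tau\le\frac14$.** Here $\|W_cw\|\le\eta/4$, so the margin of each label varies by at most $\eta$ over all inputs. If $\hat L_\eta(f)=1$ there is nothing to prove. Otherwise some label $y_0$ wins strictly at every input. Then $L_0-\hat L_\eta$ is at most the difference between the empirical and true frequencies of $y_0$.

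An empirical distribution function deviates from the true one by more than $\xi$ in supremum norm with probability at most $2e^{-2M\xi^2}$ (Massart, 1990). Apply this to the labels. With probability at least $1-\delta/2$, all these networks satisfy $L_0-\hat L_\eta\le\sqrt{2\ln(4/\delta)/M}$.

**Networks with $\tau>\frac14$.** Let $j=\lceil\tau\rceil\le4\tau$. Using the homogeneity of the ReLU, divide $w$ and $p$ by $R$, and put $\tilde U=U/R$ and $\tilde W=RW_c$. Now

$$w=\sigma_p(Aw+\tilde Ux),\qquad f=\tilde Ww+c,\qquad\|w\|\le1,\qquad\|\tilde W\|\le aj\eta .$$

The argument of $\sigma_p$ has norm at most one. Clipping the entries of $p$ to $[-1,1]$ therefore leaves this equation valid.

Next, shift all entries of $c$ equally so that the largest is $0$, and raise those below $-4j\eta$ to $-4j\eta$. Before and after the raising, each affected class trails a class with entry $0$ by at least $2\eta$ at every input. So $L_0$ and $\hat L_\eta$ do not change.

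Group the modified networks by $j$, by the grid cube of side $1/(32jh)$ containing $p$, and by the grid cube of side $\eta/16$ containing $c$. For each $j$ there are at most $(64jh)^{2h}$ groups. For two networks in one group, subtracting their equations gives

$$a\|w-w'\|\le\|A-A'\|+B\|\tilde U-\tilde U'\|+2\|p-p'\|,$$

and hence

$$\|f(x)-f'(x)\|_\infty\le j\eta\|A-A'\|+j\eta B\|\tilde U-\tilde U'\|+\|\tilde W-\tilde W'\|+\eta/8 .$$

Thus Lemma 1 applies within each group, with $d=3h$ and

$$Y=96\operatorname{diag}(jA,\ jB\tilde U,\ \tilde W/\eta).$$

Since $j\le4\tau$, each of $jA$, $jB\tilde U$ and $\tilde W/\eta$ has Frobenius norm at most $4s$.

Give each group failure probability $\delta\,2^{-j-1}(64jh)^{-2h}$. These sum to at most $\delta/2$. Because $1\le j\le4s$, the numerator in Lemma 1 is

$$O\big(hs^2+j+h\ln(64jh)+\ln(2/\delta)\big)=O\big(s^2h\ln h+\ln(2/\delta)\big).$$

Since $s^2\le\Lambda_{\rm opt}^2\mathcal B_W/\eta^2$, the two cases together give (3). ∎

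## B THE OTHER TWO THEOREMS OF THE KERDEQ PAPER

Neither theorem is used above. The paper's Theorem 1, on infinite width, is the classical Taylor expansion

$$e^{-\gamma\|u-Wz\|^2}=e^{-\gamma\|u\|^2-\gamma\|Wz\|^2}\sum_{i\ge0}\frac{(2\gamma)^i}{i!}\big\langle u^{\otimes i},(Wz)^{\otimes i}\big\rangle,$$

provided that its coefficient $\lambda$ includes the nonconstant prefactor.

Its Theorem 3 bounds $\mathbb E_U\langle z(x),z(x')\rangle$, for Gaussian $U$, by expressions that vanish when $x'=-x\ne0$. As stated, this fails. Take $b=0$ and an invertible $2\times2$ matrix $W$ with $\|W\|<1$. For OptEq, choose $A_{12}>0$ and put $v=Ux$. For KerDEQ, choose $A_{12}<0$ and put $v=W^\top Ux$.

At $v=(1,0)$, equation (1) forces both coordinates of $z(x)$ to be positive, and by continuity this persists nearby. If also $v_2<0$, then $z(-x)$ is nonnegative and nonzero. So $\langle z(x),z(-x)\rangle$ is positive with positive probability. It is never negative, so its expectation is positive.
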